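# A Short Proof of Global Asymptotic Stability for the Hybrid Heavy Ball Algorithm

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper gives an elementary proof of the theorem of Hustig-Schultz and Sanfelice that their hybrid heavy ball algorithm globally asymptotically stabilizes the set of minimizers. The two modes are combined into one energy that decreases at every switch. Adding the objective function, evaluated at position plus velocity, then bounds the time spent away from the minimizers. No invariance principle and no analysis of switching sequences is needed. The objective function is assumed continuously differentiable and radially unbounded, with every critical point a global minimizer. The switching sets are assumed strictly nested, as in the original design, and this is shown to be necessary for the supervisor based on sublevel sets. The proof holds in every dimension and also yields uniform convergence and robustness to small perturbations.**

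## I. Introduction

This paper concerns the minimization of a continuously differentiable function $L:\mathbb{R}^n\to\mathbb{R}$ by the *heavy ball method* [1], [2],

$$\ddot\xi+\lambda\dot\xi+\gamma\nabla L(\xi)=0, \tag{1}$$

with friction $\lambda>0$ and gravity $\gamma>0$. In [3], Hustig-Schultz and Sanfelice combine two copies of (1) through a supervisor with hysteresis, in the manner of uniting control [4]. One copy runs far from the minimizers and the other runs near them. Their main result, [3, Theorem 3.3], states for $n=1$ that the closed-loop system has the set of minimizers globally asymptotically stable. A second supervisor is treated in [3, Theorem 3.8].

In [3], the proof is given in outline. An invariance principle is applied to each mode, and the two conclusions are joined by observing that a solution jumps at most twice. Robustness is then obtained from the theory of well-posed hybrid systems [5]. In [6], a variant that uses Nesterov's method is analyzed for convex $L$ with a unique minimizer, again starting from the individual modes. In [7], a strict Lyapunov function is given for a single copy of (1), when $L$ is $\mathcal{C}^2$ and $\langle\nabla L(\xi),\xi-\xi^*\rangle>0$ around an isolated minimizer $\xi^*$. It does not address switching or a continuum of minimizers.

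The devices used below have precedents. Adding an auxiliary function to a large multiple of a weak Lyapunov function, with the multiple chosen by compactness, is the standard step in Matrosov-type arguments; see [8], [9] for hybrid systems. Our auxiliary function is a finite-difference version of the classical cross term $\langle\nabla L(\xi),\dot\xi\rangle$ used, for instance, in [10]. In [11], the objective function at an extrapolated point is part of a Lyapunov function for discrete-time momentum methods with Lipschitz gradient, building on [12]. Mode-dependent Lyapunov functions that decrease at switches appear in [13].

The contribution of this paper is a choice of two explicit functions that reduces [3, Theorem 3.3] to a single estimate, valid for flows and jumps together. The proof uses the chain rule, a finite subcover, and Peano's existence theorem. It needs neither the invariance of limit sets nor the continuous dependence or compactness of solutions on which that invariance rests. It applies for every $n$, and it drops two hypotheses of [3]: that $\nabla L$ is locally Lipschitz and that the set of minimizers is connected. We retain the strict nesting of the switching sets, which [3] imposes when constructing the algorithm, and show that the theorem is false without it.

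Section II fixes terminology. Section III proves stability and applies the result to both supervisors. Section IV, which is not needed for the main theorem, derives robustness from the same estimate.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm and $|x|_S$ for the distance from $x$ to a set $S$. A function $\mathbb{R}_{\ge0}\to\mathbb{R}_{\ge0}$ is of class $\mathcal{K}_\infty$ if it is continuous, strictly increasing, unbounded, and zero at zero. A nonnegative function $\beta(r,s)$ is of class $\mathcal{KL}$ if it is nondecreasing in $r$, nonincreasing in $s$, and tends to zero when $r\to0^+$ and when $s\to\infty$.

### B. Preliminaries on Hybrid Systems

We use the solution concept of [5] for the system

$$\dot x=F(x)\quad x\in C,\qquad\qquad x^+=G(x)\quad x\in D. \tag{2}$$

A solution $x(t,j)$ is indexed by the elapsed time $t$ and the number of jumps $j$. On each interval of flow it is locally absolutely continuous, satisfies $\dot x=F(x)$ almost everywhere, and lies in $C$ except possibly at the endpoints. At a jump, $x(t,j)\in D$ and $x(t,j+1)=G(x(t,j))$. A solution is *maximal* if it has no proper extension, and *complete* if $t+j$ is unbounded on its domain. For a function $W$ of the state, we write

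$$\dot W:=\langle\nabla W,F\rangle,\qquad \Delta W:=W\circ G-W.$$

A compact set $\mathcal{A}$ is *stable* if, for each neighborhood of $\mathcal{A}$, all solutions that start close enough to $\mathcal{A}$ remain in that neighborhood. It is *globally asymptotically stable* if, in addition, every maximal solution is complete and converges to $\mathcal{A}$ as $t+j\to\infty$. This property is *uniform* if the solutions from any compact set are uniformly bounded and converge uniformly.

The only result on differential equations that we use is Peano's theorem: an ordinary differential equation with continuous right-hand side has a local solution from every initial point.

## III. A Single Energy for the Hybrid Heavy Ball Method

### A. Motivation and Problem Statement

The mechanical energy of the active mode has two defects as a Lyapunov function. It may increase at a switch, because the gravity parameter changes. Its derivative also vanishes whenever the velocity does. The count of jumps in [3] deals with the first defect, and the invariance principle deals with the second. We repair the function instead.

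**Problem ($\star$):** Given a compact set of states disjoint from the set to be stabilized, find a nonnegative function that decreases there at a definite rate, both along flows and at jumps. $\square$

### B. Modeling

Let $\mathcal{A}_1:=\{z_1\in\mathbb{R}^n:\nabla L(z_1)=0\}$.

**Assumption 3.1:** (Objective function) *The function $L$ is $\mathcal{C}^1$, the set $\mathcal{A}_1$ is nonempty and compact, and there are $L^*\in\mathbb{R}$ and $\alpha_1,\alpha_2\in\mathcal{K}_\infty$ such that*

$$\alpha_1(|z_1|_{\mathcal{A}_1})\le L(z_1)-L^*\le\alpha_2(|z_1|_{\mathcal{A}_1})\qquad\forall z_1\in\mathbb{R}^n.$$

This is [3, Assumption 3.1] without the Lipschitz and connectedness requirements. Subtracting a constant from $L$, we take $L^*=0$.

The state is $x=(z,q)\in X:=\mathbb{R}^{2n}\times\{0,1\}$, where $z=(z_1,z_2)$ consists of position and velocity. The local mode is $q=0$ and the global mode is $q=1$. Given $\lambda_q,\gamma_q>0$, the closed-loop system $\mathcal{H}$ is (2) with

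$$F(x):=\begin{bmatrix}z_2\\-\lambda_qz_2-\gamma_q\nabla L(z_1)\\0\end{bmatrix},\qquad G(x):=\begin{bmatrix}z\\1-q\end{bmatrix}. \tag{3}$$

The mechanical energies and the set to be stabilized are

$$V_q(z):=\gamma_qL(z_1)+\tfrac12|z_2|^2,\qquad \mathcal{A}:=\mathcal{A}_1\times\{0\}\times\{0\}.$$

Let $C_q$ and $D_q$ denote the parts of $C$ and $D$ in mode $q$. We use only the following properties, which are checked for the supervisors of [3] in Sections III-D and III-E.

**Assumption 3.2:** (Supervisor)

- (S1) *The sets $C$ and $D$ are closed, and $C\cup D=X$.*
- (S2) *The set $C_1$ does not meet $\mathcal{A}_1\times\{0\}\times\{1\}$.*
- (S3) *There are $0<b<c$ such that $V_0<b$ on $D_1$ and $V_0\ge c$ on $D_0$.*

### C. Stability of the Closed-Loop System

We raise the energy of the global mode to the level $b$, which lies inside the hysteresis gap, and scale it down:

$$E(z,0):=V_0(z),\qquad E(z,1):=b+\eta V_1(z),\qquad \eta:=\Big(1-\frac bc\Big)\frac{\gamma_0}{\gamma_0+\gamma_1}. \tag{4}$$

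By Assumption 3.1, $E$ is continuous and nonnegative, vanishes exactly on $\mathcal{A}$, and has compact sublevel sets. Hence the sets $\{E\le\varepsilon\}$, $\varepsilon>0$, are neighborhoods of $\mathcal{A}$ in $X$, and every neighborhood of $\mathcal{A}$ contains one of them.

**Lemma 3.3:** (Energy decrease and completeness) *Under Assumptions 3.1 and 3.2,*

$$\dot E=-\eta^q\lambda_q|z_2|^2\ \text{ on }X,\qquad\Delta E<0\ \text{ on }D. \tag{5}$$

*Consequently, every maximal solution to $\mathcal{H}$ is bounded and complete.*

*Proof:* The chain rule gives the identity. On $D_1$, we have $E(G(x))=V_0(z)<b\le E(x)$. On $D_0$, we have $V_0\ge c>0$, and a comparison of coefficients gives $\frac{\gamma_0}{\gamma_0+\gamma_1}V_1<V_0$. Therefore

$$E(G(x))=b+\eta V_1(z)<\frac bcV_0(z)+\Big(1-\frac bc\Big)V_0(z)=E(x).$$

By (5), each solution stays in a compact sublevel set of $E$, on which $F$ is bounded. A maximal solution with bounded domain would thus have a limit at its final time, and by maximality would attain it. If this final state is in $D$, the solution extends by a jump. Otherwise the state is in the relatively open set $X\setminus D\subset C$, and Peano's theorem extends the solution by flow. Both cases contradict maximality. $\blacksquare$

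**Theorem 3.4:** (Uniform global asymptotic stability of $\mathcal{A}$) *Let $n\ge1$ and $\lambda_q,\gamma_q>0$, and let Assumptions 3.1 and 3.2 hold. Then $\mathcal{A}$ is uniformly globally asymptotically stable for $\mathcal{H}$.*

*Proof:* Maximal solutions are complete by Lemma 3.3. Since $E$ does not increase along solutions, stability and uniform boundedness hold. To prove convergence, define for each integer $k\ge1$

$$W_k(x):=kE(x)+L(z_1+z_2)\ \ge0. \tag{6}$$

Then $\Delta W_k=k\Delta E$, and

$$\dot W_k=-k\eta^q\lambda_q|z_2|^2+\big\langle\nabla L(z_1+z_2),\,(1-\lambda_q)z_2-\gamma_q\nabla L(z_1)\big\rangle .$$

Let $K\subset X\setminus\mathcal{A}$ be compact. We claim that, for all large $k$,

$$\dot W_k<-\frac1k\ \text{ on }K\cap C,\qquad\Delta W_k<-\frac1k\ \text{ on }K\cap D. \tag{7}$$

The second inequality holds because $\Delta E$ is continuous and negative on the compact set $K\cap D$. For the first, note that the sets $\{x\in K\cap C:\dot W_k(x)<-1/k\}$ are relatively open and increase with $k$. They cover $K\cap C$:

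- If $z_2\ne0$, then $\dot W_k(x)\to-\infty$ as $k\to\infty$.
- If $z_2=0$, then $\dot W_k(x)=-\gamma_q|\nabla L(z_1)|^2$ for every $k$. This is negative, since $x\notin\mathcal{A}$ and (S2) give $z_1\notin\mathcal{A}_1$.

By compactness, one of these sets is all of $K\cap C$, which proves (7).

Now let $0<\varepsilon<R$, take $K=\{\varepsilon\le E\le R\}$, and fix $k$ as in (7). A solution with $E(x(0,0))\le R$ and $E(x(t,j))\ge\varepsilon$ lies in $K$ up to time $(t,j)$. Integrating (7) over its flows and summing over its jumps gives

$$0\le W_k(x(t,j))\le\max_KW_k-\frac{t+j}{k}.$$

Thus every solution from $\{E\le R\}$ satisfies $E(x(t,j))<\varepsilon$ whenever $t+j>k\max_KW_k$. $\blacksquare$

### D. Supervisor Based on Sublevel Sets

Given $0<c_{1,0}<c_0$, the first supervisor in [3] is defined by

$$\begin{aligned}C_0&=\{V_0\le c_0\}\times\{0\},&\quad D_0&=\{V_0\ge c_0\}\times\{0\},\\ C_1&=\{V_1\ge c_{1,0}\}\times\{1\},&\quad D_1&=\{V_1\le c_{1,0}\}\times\{1\}.\end{aligned} \tag{8}$$

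In the construction preceding [3, (10)], the level $c_{1,0}$ is required to satisfy

$$\{V_1\le c_{1,0}\}\subset\operatorname{int}\{V_0\le c_0\}. \tag{9}$$

The first assertion below therefore contains [3, Theorem 3.3]. The remaining assertions show that (9) cannot be weakened.

**Corollary 3.5:** (Stability under sublevel set switching) *Let Assumption 3.1 hold, and let $C$ and $D$ be given by (8). If (9) holds, then $\mathcal{A}$ is uniformly globally asymptotically stable for $\mathcal{H}$. If (9) fails, then $\mathcal{A}$ is not globally asymptotically stable. Moreover, (9) is equivalent to*

$$\max\{1,\gamma_0/\gamma_1\}\,c_{1,0}<c_0. \tag{10}$$

*Proof:* The gradient of $V_0$ vanishes only where $V_0=0$, so the interior in (9) is $\{V_0<c_0\}$. Hence (9) says that $m<c_0$, where $m$ is the maximum of $V_0$ on the compact set $\{V_1\le c_{1,0}\}$. In that case (S3) holds with $c=c_0$ and any $b\in(m,c_0)$. Property (S1) is clear, and (S2) follows from $c_{1,0}>0$. Theorem 3.4 applies.

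If $m\ge c_0$, a point $z$ attaining $m$ has $(z,0)\in D_0$ and $(z,1)\in D_1$. The solution that jumps forever between these two states is complete and does not approach $\mathcal{A}$.

Finally, $V_0\le\max\{1,\gamma_0/\gamma_1\}V_1$. Equality holds at points with $z_1\in\mathcal{A}_1$ if $\gamma_0\le\gamma_1$, and at points with $z_2=0$ otherwise. By the intermediate value theorem, $\{V_1=c_{1,0}\}$ contains points of both kinds. So $m$ equals the left side of (10). $\blacksquare$

*Example 3.6:* The statement of [3, Theorem 3.3] repeats only the inequality $c_{1,0}<c_0$ from the construction. By (10), this inequality suffices when $\gamma_0\le\gamma_1$. It does not suffice in general. Take $L(z_1)=\frac14z_1^2$, $\gamma_0=4$, $\gamma_1=1$, $c_{1,0}=1$, and $c_0=2$. At $z=(2,0)$ we have $V_1=1$ and $V_0=4$, so the supervisor can switch forever.

### E. Supervisor Based on the Gradient

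For the second supervisor in [3], $L$ is also assumed to be convex with quadratic growth:

$$L(z_1)\ge\alpha|z_1|_{\mathcal{A}_1}^2\qquad\forall z_1\in\mathbb{R}^n, \tag{11}$$

where $\alpha>0$. Given $\tilde c,d>0$ and $r_0'>r_0:=\gamma_0\alpha_2(\tilde c/\alpha)+d$, let

$$\begin{aligned}D_1&=\{z:|\nabla L(z_1)|\le\tilde c,\ \tfrac12|z_2|^2\le d\}\times\{1\},\\ D_0&=\{z:\gamma_0\alpha_1(|z_1|_{\mathcal{A}_1})+\tfrac12|z_2|^2\ge r_0'\}\times\{0\},\qquad C=\overline{X\setminus D}.\end{aligned} \tag{12}$$

The constants $\tilde c$, $d$, and $\alpha$ are denoted $\tilde c_{1,0}$, $d_{1,0}$, and $\alpha_{1,0}$ in [3]. The derivation of $r_0$ there uses $\alpha_{1,0}$ as a quadratic growth constant, a requirement that (11) makes explicit. With this reading, the next result contains [3, Theorem 3.8].

**Corollary 3.7:** (Stability under gradient switching) *Let $L$ be convex and satisfy Assumption 3.1 and (11), and let $C$ and $D$ be given by (12). Then $\mathcal{A}$ is uniformly globally asymptotically stable for $\mathcal{H}$.*

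*Proof:* Property (S1) is clear. Property (S2) holds because $\mathcal{A}_1\times\{0\}\times\{1\}$ lies in the interior of $D_1$ relative to $X$. Let $(z,1)\in D_1$, and let $p$ be a point of $\mathcal{A}_1$ nearest to $z_1$. By (11) and convexity,

$$\alpha|z_1-p|^2\le L(z_1)\le\langle\nabla L(z_1),z_1-p\rangle\le\tilde c\,|z_1-p|.$$

Hence $|z_1|_{\mathcal{A}_1}\le\tilde c/\alpha$, and $V_0(z)\le r_0$. On $D_0$ we have $V_0\ge r_0'$. So (S3) holds with $c=r_0'$ and any $b\in(r_0,r_0')$, and Theorem 3.4 applies. $\blacksquare$

## IV. Robustness to Small Perturbations

The inequalities (7) are strict, so they survive small perturbations. Let $C^\delta,D^\delta\subset X$, $\delta>0$, be closed sets that decrease as $\delta\downarrow0$, with intersections $C$ and $D$, respectively. Let $\mathcal{H}^\delta$ be the system (2), (3) with these flow and jump sets, and with an arbitrary measurable disturbance of norm at most $\delta$ added to $\dot z$.

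**Theorem 4.1:** (Robust $\mathcal{KL}$ bound) *Under Assumptions 3.1 and 3.2, there is $\beta\in\mathcal{KL}$ with the following property. For all $\bar r,\varepsilon>0$, there is $\delta>0$ such that every solution to $\mathcal{H}^\delta$ with $|x(0,0)|_{\mathcal{A}}\le\bar r$ satisfies, throughout its domain,*

$$|x(t,j)|_{\mathcal{A}}\le\beta(|x(0,0)|_{\mathcal{A}},t+j)+\varepsilon.$$

*Proof:* Fix $R>0$ and $\nu\in(0,b/2)$, and let $K=\{\nu\le E\le R+3\nu\}$. Take $k$ so large that (7) holds and $L(z_1+z_2)\le k\nu$ on $\{E\le R+3\nu\}$. Put $W:=W_k/k$. Then $E\le W$, and $\{2\nu\le W\le R+3\nu\}\subset K$.

For small $\delta$, (7) remains true with the sets and disturbances of $\mathcal{H}^\delta$. Otherwise, a limit in $K$ of violating points, as $\delta\to0$, would violate (7) itself. Also, $E\ge b$ on $D$, so the compact set $\{E\le2\nu\}$ misses $D^\delta$ for small $\delta$.

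A solution with $E(x(0,0))\le R$ starts with $W\le R+\nu$. It cannot jump while $W\le2\nu$. While $2\nu\le W\le R+3\nu$, the value of $W$ falls by at least $1/k^2$ per unit of time and per jump. Hence, for small $\delta$,

$$E(x(t,j))\le W(x(t,j))\le\max\Big\{2\nu,\ R+\nu-\frac{t+j}{k^2}\Big\}. \tag{13}$$

It remains to put (13) in $\mathcal{KL}$ form. Let $B_\delta(r,s)\in[0,\infty]$ be the supremum of $|x(t,j)|_{\mathcal{A}}$ over solutions to $\mathcal{H}^\delta$ with $|x(0,0)|_{\mathcal{A}}\le r$ and times $t+j\ge s$. This quantity is nondecreasing in $\delta$ and $r$, and nonincreasing in $s$. Let $B:=\lim_{\delta\downarrow0}B_\delta$. Since $R$ and $\nu$ are arbitrary in (13), $B$ is finite and of class $\mathcal{KL}$. So is $\beta(r,s):=B(2r,\lfloor s\rfloor)$.

Given $\bar r$ and $\varepsilon$, choose $r_*>0$ and an integer $N\ge1$ with $B(r_*,0)<\varepsilon$ and $B(\bar r,N)<\varepsilon$. Take $\delta$ so small that both inequalities hold for $B_\delta$, and that

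$$B_\delta(2^i,l)\le B(2^i,l)+\varepsilon$$

for the finitely many integers $i,l$ with $r_*<2^i<2\bar r$ and $0\le l<N$. Let $r=|x(0,0)|_{\mathcal{A}}\le\bar r$ and $s=t+j$. If $r\le r_*$ or $s\ge N$, then $|x(t,j)|_{\mathcal{A}}<\varepsilon$. Otherwise, choose $i$ with $r\le2^i<2r$. Then

$$|x(t,j)|_{\mathcal{A}}\le B_\delta(2^i,\lfloor s\rfloor)\le\beta(r,s)+\varepsilon.\qquad\blacksquare$$

Theorem 4.1 covers the gradient noise considered in [3, Theorem 4.1]. Noise $\rho$ with $|\rho|\le\delta/\max\{1,\gamma_0,\gamma_1\}$ changes $\dot z$ by at most $\delta$, and it does not affect the sets (8). For (12), leave mode $0$ unchanged and take

$$\begin{aligned}D_1^\delta&=\{z:|\nabla L(z_1)|\le\tilde c+\delta\ \text{ and }\ \tfrac12|z_2|^2\le d\}\times\{1\},\\ C_1^\delta&=\{z:|\nabla L(z_1)|\ge\tilde c-\delta\ \text{ or }\ \tfrac12|z_2|^2\ge d\}\times\{1\}.\end{aligned}$$

The intersection of the sets $C_1^\delta$ may be larger than $C_1$. It still satisfies (S2), so the theorem applies with this intersection in place of $C_1$.

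## V. Conclusion and Future Work

Under Assumptions 3.1 and 3.2, the function $kE(x)+L(z_1+z_2)$ gives uniform global asymptotic stability and robustness of the hybrid heavy ball algorithm. The hysteresis gap makes $E$ decrease at switches, and the second term supplies the missing decrease when the ball is momentarily at rest. The weight $k$ comes from compactness, so the proof gives no explicit convergence rate. Estimating $k$ under further assumptions on $L$ is a natural next step.
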